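# A Tighter ELBO Can Blunt Occam's Razor in Sparse Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameters learned with the evidence lower bound (ELBO) inherit a bias from the approximate posterior. Harvey, Pleiss and Hughes (2026) showed that a low-rank covariance overestimates the signal-to-noise ratio (SNR) in linear regression, and conjectured the same for sparse variational Gaussian processes (GPs). We show that the answer depends on which sparse bound is used. When data come from the model, the classical bound of Titsias (2009) is protected. Every local maximizer of its expectation has at most the true SNR if the inducing points are fixed, and less than twice the true SNR if they are learned. The tighter bounds introduced in 2025 lose this protection. We construct a well-specified RBF example with true SNR 100 and as few as two learned inducing points. The estimated SNR tends to 100 under the evidence, to 0 under the classical bound, and to infinity under the tighter bounds, which interpolate the noise. Making the log-determinant exact does not prevent this.

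## 1 INTRODUCTION

Maximizing the marginal likelihood, or *evidence*, is the standard way to divide a GP's variance between signal and noise. At scale the evidence is replaced by a sparse variational bound, and the inducing points are learned along with the hyperparameters (Titsias, 2009).

There are two opposing views of the resulting bias. Bauer et al. (2016) argue that the sparse bound tends to overestimate the noise. Harvey et al. (2026) prove that a low-rank Gaussian posterior overestimates the SNR after one variational EM step. Since inducing points also impose a low-rank structure, they conjecture that sparse GPs overfit in the same way. They also suggest tighter bounds as a remedy for ELBO bias. For sparse GPs, tighter bounds are now available at no extra cost (Titsias, 2025; Bui et al., 2025).

In this paper, we ask how far the overfitting result extends to sparse GPs. We first compute the optimized bounds on a family of high-dimensional designs (Sec. 3). We then prove limits on overestimation by the classical bound, for general kernels and designs (Sec. 4). Finally, we show that the tighter bounds obey no such limit (Sec. 5).

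| Bound | Inducing variables | Data | Estimated SNR |
|---|---|---|---|
| Classical | learned, unrestricted | any | at most the evidence's (Thm. 2) |
| Classical | fixed | model, in expectation | at most the truth (Thm. 3) |
| Classical | learned, any class | model, in expectation | below twice the truth (Thm. 4) |
| Tightened | learned points | model | can diverge (Thms. 6, 7) |
| Classical | learned points | with outliers | can exceed any multiple of the evidence's (Thm. 8) |

Table 1: **On well-specified data, tightening the bound turns a factor below two into an unbounded one.**

## 2 BACKGROUND

**Model.** Let $\Phi$ have rows $\phi(x_i)^\top$, $i=1,\dots,N$, for a possibly infinite-dimensional feature map $\phi$, and let $K=\Phi\Phi^\top$. Targets are $y=f+\varepsilon$, with $f\sim\mathcal N(0,\sigma_f^2K)$ and $\varepsilon\sim\mathcal N(0,\sigma_n^2I)$. Write $s=\sigma_n^2$ and $\rho=\sigma_f^2/\sigma_n^2$. Following Harvey et al. (2026), $\mathrm{SNR}=\rho\operatorname{tr}(K)/N$. Stars mark data-generating values, and we assume $s^\star,\rho^\star>0$.

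**Inducing Variables.** A set of $M$ inducing points spans a subspace $V=\operatorname{span}\{\phi(z_j)\}$ with orthogonal projector $P_V$. The Nyström matrix is $Q=\Phi P_V\Phi^\top$, so $0\preceq Q\preceq K$. Inter-domain inducing variables (Lázaro-Gredilla and Figueiras-Vidal, 2009) allow other subspaces $V$.

**Evidence Lower Bounds.** Up to a constant, each objective we study equals $-F/2$, where
$$F(s,\rho,Q;y)=N\log s+\tfrac1s\,y^\top(I+\rho Q)^{-1}y+\operatorname{pen}(\rho,Q).$$
The evidence has $Q=K$ and penalty $\log\det(I+\rho K)$. The *classical* bound (Titsias, 2009) has
$$\operatorname{pen}=\log\det(I+\rho Q)+\rho\operatorname{tr}(K-Q).$$
We call a bound *tightened* if its penalty is continuous and
$$\log\det(I+\rho K)\le\operatorname{pen}\le\log\det(I+\rho Q)+\sum_i\log\big(1+\rho(K-Q)_{ii}\big).$$
The right end is the bound of Titsias (2025) and Bui et al. (2025). The block bounds of Bui and Titsias (2025) lie between the two ends. Every tightened bound lies above the classical bound and below the log evidence.

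**Fitted Values.** The approximate posterior mean at the training inputs is $\hat f=y-r$, where $r=(I+\rho Q)^{-1}y$. The optimal noise variance and the training mean squared error (MSE) satisfy
$$\hat s=\tfrac1N y^\top r\ \ge\ \tfrac1N\|r\|^2=\mathrm{MSE}.\tag{1}$$
Substituting $\hat s$ leaves us to minimize
$$L(\rho,Q)=\log\big(\tfrac1Ny^\top(I+\rho Q)^{-1}y\big)+\tfrac1N\operatorname{pen}(\rho,Q).$$

**Expected Objective.** To separate bias from sampling error, we also study
$$\bar F(s,\rho)=\mathbb E_y\min_{Q\in\mathcal Q}F(s,\rho,Q;y),$$
where $\mathcal Q$ is the closure of the set of allowed Nyström matrices. The minimum is inside the expectation, so the inducing points adapt to each $y$, including its noise.

## 3 ANALYZING LEARNED INDUCING POINTS ON ORTHOGONAL INPUTS

Take the RBF kernel $k(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^N$, for which $\mathrm{SNR}=\rho$. A *shell design* has inputs $x_i=\sqrt{t_i}\,e_i$. There are finitely many shells $g$, and a fraction $\pi_g>0$ of the inputs have squared norm $t_g>0$. We let $N\to\infty$ with each $\pi_gN$ an integer. Define
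$$u_i=e^{-t_i/2},\qquad\lambda_g=1-e^{-t_g},\qquad\beta_g=t_ge^{-t_g}<\lambda_g.$$
A subscript $i$ on $\lambda$ or $\beta$ refers to the shell containing $x_i$. Then $K=uu^\top+\operatorname{diag}(\lambda_i)$, and $\beta_g$ is the part of $\lambda_g$ contributed by the kernel's degree-one features.

Let $y=\xi u+\eta$. Here $\xi$ is a centered Gaussian of fixed, possibly zero, variance. Independently, the $\eta_i$ are independent $\mathcal N(0,c_g)$ on shell $g$, with $c_g>0$. Data from the model have this form, with $c_g=s^\star(1+\rho^\star\lambda_g)$.

Optimal inducing points need not exist, because points can merge. We therefore let $(\hat\rho,\hat Q)$ be any choice within $o(1)$ of $\inf L$, that is, within $o(N)$ nats of the global optimum. We set $\hat s$ by (1).

**Theorem 1 (Learned inducing points fit the data with only the degree-one features).** *On a shell design, learn $M$ inducing points in $\mathbb R^N$, where $2\le M=o(N)$. Define*
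$$\begin{aligned}
H_{\rm ev}(\rho)&=\log\sum_g\frac{\pi_gc_g}{1+\rho\lambda_g}+\sum_g\pi_g\log(1+\rho\lambda_g),\\
H_{\rm tight}(\rho)&=\log\sum_g\frac{\pi_gc_g}{1+\rho\beta_g}+\sum_g\pi_g\log(1+\rho\lambda_g),\\
H_{\rm cl}(\rho)&=\log\sum_g\frac{\pi_gc_g}{1+\rho\beta_g}+\rho\sum_g\pi_g\lambda_g,
\end{aligned}$$
*with values at $\infty$ given by limits. For the evidence, any tightened bound, and the classical bound respectively, $\hat\rho$ converges in probability to the set of minimizers of $H$ on $[0,\infty]$. The same holds for choices within $o(N)$ of $\inf\bar F$.*

*Proof Sketch.* The inducing points span at most $M$ input directions, so most inputs are nearly orthogonal to all of them. The Schur product theorem then makes features of degree two and higher negligible. Conversely, two points merging at the origin can represent any one combination of the degree-one features. See App. A.

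## 4 LIMITING THE SNR

This section concerns the classical bound, with an arbitrary kernel and arbitrary inputs.

### 4.1 Unrestricted Inducing Variables

First let $V$ range over all subspaces of dimension at most $M$. This is the case for Bayesian linear regression when the inducing points move freely in feature space.

**Theorem 2 (Unrestricted inducing variables never overestimate the SNR).** *Let $M<\operatorname{rank}K$ and $y\ne0$. Optimize $V$, and optimize $s$ separately in each objective. Then the gap between the log evidence and the classical bound is strictly increasing in $\rho$. Hence no maximizer of the bound has a larger SNR than any maximizer of the evidence.*

*Proof Sketch.* When $\rho$ decreases, move $V$ by the linear map that carries the old posterior mean to the new one. This increases neither the mean part nor the covariance part of the gap. See App. B.

### 4.2 Fixed Inducing Points

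For the rest of this section, $y\sim\mathcal N(0,s^\star(I+\rho^\star K))$. We assume $K$ is not a multiple of $I$, since otherwise the SNR is not identifiable.

**Theorem 3 (Fixed inducing points never overestimate the SNR in expectation).** *If $\mathcal Q$ contains a single matrix, every local minimizer of $\bar F$ has $\hat\rho\le\rho^\star$ and $\hat s\ge s^\star$.*

*Proof.* See App. C.

### 4.3 Learned Inducing Points

Learned inducing points can depend on the noise in $y$. The next result holds however many parameters they have.

**Theorem 4 (Learned inducing points cannot double the SNR in expectation).** *Let $\mathcal Q$ be any nonempty compact set of matrices with $0\preceq Q\preceq K$. Then $\bar F$ attains its minimum, and every local minimizer satisfies*
$$\hat\rho<2\rho^\star\qquad\text{and}\qquad\hat s>s^\star/2.$$

*Proof Sketch.* The inducing points chosen for $y$ remain available when $y$ is slightly resampled. Comparing the two fits gives a one-sided Stein inequality for the residual. Together with $Q\preceq K$, it contradicts the stationarity equations whenever $\rho\ge2\rho^\star$. See App. D.

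**Corollary 5 (The classical bound does not interpolate).** *At every local minimizer of $\bar F$,*
$$\mathbb E[\mathrm{MSE}]>\frac{s^\star}{4(1+\mathrm{SNR}^\star)}.$$

*Proof.* Stationarity in $s$ gives $\mathbb E\,y^\top r=N\hat s>Ns^\star/2$. Apply Cauchy–Schwarz with $\mathbb E\|y\|^2=Ns^\star(1+\mathrm{SNR}^\star)$. ∎

## 5 OVERESTIMATING THE SNR WITHOUT LIMIT

### 5.1 Tightened Bounds

We use the data-generating hyperparameters of Harvey et al. (2026): unit lengthscale, $\sigma_f^2=1$ and $\sigma_n^2=0.01$.

**Theorem 6 (Tightened bounds can send the noise variance to zero).** *Put half of the inputs on the shell $t_1=2$ and half on the shell $t_2=0.01$. Draw $y$ from the model, so that $\mathrm{SNR}^\star=100$, and learn $2\le M=o(N)$ inducing points. Then, in probability,*
$$\widehat{\mathrm{SNR}}\to\begin{cases}0&\text{under the classical bound,}\\100&\text{under the evidence,}\\\infty&\text{under every tightened bound.}\end{cases}$$
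*Under every tightened bound, $\hat\sigma_n^2\to0$ and $\mathrm{MSE}\to0$. The three SNR limits also hold for the expected objectives.*

*Proof.* We apply Thm. 1 with $c_g=0.01+\lambda_g$ and
$$\lambda_1\approx0.8647,\quad\beta_1\approx0.2707,\quad\lambda_2\approx0.009950,\quad\beta_2\approx0.009900.$$

*Evidence.* By the AM–GM inequality, $H_{\rm ev}\ge\sum_g\pi_g\log c_g$ on $[0,\infty]$. Equality requires $c_1/c_2=(1+\rho\lambda_1)/(1+\rho\lambda_2)$, which holds only at $\rho=\rho^\star$.

*Classical bound.* Since $\beta_2<\beta_1$,
$$H_{\rm cl}(\rho)-H_{\rm cl}(0)\ge\tfrac12(\lambda_1+\lambda_2)\rho-\log(1+\rho\beta_1)\ge0.16\,\rho .$$

*Tightened bounds.* Let $\bar\beta=(c_1\beta_2+c_2\beta_1)/(c_1+c_2)\approx0.01572$ and $z=1/\rho$. Combining the two fractions in $H_{\rm tight}$ gives
$$\begin{aligned}
e^{2[H_{\rm tight}(\rho)-H_{\rm tight}(\infty)]}
&=\frac{(1+z/\bar\beta)^2(1+z/\lambda_1)(1+z/\lambda_2)}{(1+z/\beta_1)^2(1+z/\beta_2)^2}\\
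&\ge\frac{(1+60z)^2(1+z)(1+100z)}{(1+4z)^2(1+102z)^2}\\
&=\frac{1+221z+15820z^2+375600z^3+360000z^4}{1+212z+12052z^2+86496z^3+166464z^4}.
\end{aligned}$$
Comparing coefficients, this exceeds 1 for all $z\in(0,\infty]$. So $\infty$ is the only minimizer.

Finally, $\operatorname{pen}\ge N\log(1+\hat\rho\lambda_2)$, and comparison with $\rho=0$ gives $L(\hat\rho,\hat Q)\le\log(\|y\|^2/N)+o(1)$. Hence
$$\hat s\le(1+o(1))\frac{\|y\|^2/N}{1+\hat\rho\lambda_2}\to0,$$
and (1) gives $\mathrm{MSE}\to0$. ∎

**Implications.** On the outer shell, the inducing points can use only $\beta_1/\lambda_1\approx31\%$ of the variance $\lambda_1$. Fitting those targets therefore calls for an inflated $\sigma_f^2$. The classical penalty is linear in $\rho$ and forbids this, while a logarithmic penalty allows it. The inflated signal then accounts for all of the variance on the inner shell and leaves none for the noise.

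### 5.2 Consequent Higher Estimation Error

**Theorem 7 (Tightened bounds can overfit by an arbitrary factor).** *For every rational $\delta\in(0,1)$ there is a well-specified two-shell design with the following property, for any $2\le M=o(N)$. The error $\frac1N\|\hat f-f\|^2$ converges in probability to $s^\star$ under every tightened bound, and to at most $2\delta s^\star$ under the evidence.*

*Proof Sketch.* Put a fraction $\delta$ of the inputs on a distant shell, and make the remaining targets almost pure noise. The distant shell still drives $\hat\rho$ to infinity, so the fit reproduces the noise everywhere. See App. E.

### 5.3 The Classical Bound with Outliers

Thm. 2 does not extend to ordinary inducing points, even up to a constant factor.

**Theorem 8 (Under misspecification, the classical bound can overestimate the SNR).** *For every $C$ there are a three-shell design and variances $c_g$ such that, for any $2\le M=o(N)$, we have $\hat\rho_{\rm cl}>C\hat\rho_{\rm ev}>0$ with probability tending to one.*

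*Proof.* See App. F.

## 6 DISCUSSION AND RELATED WORK

**Why do inducing points differ from a low-rank covariance?** The low-rank family of Harvey et al. (2026) has almost no variance outside its subspace. The classical sparse posterior keeps the full prior variance there. In this respect it resembles a diagonal posterior, which overestimates predictive variance on the training set (Odgers et al., 2026). Tightened bounds shrink this leftover variance but still confine the mean to $V$.

**Was the direction of the bias already known?** Titsias (2009) and Bauer et al. (2016) explain and demonstrate a tendency to overestimate the noise. Burt et al. (2020) bound the gap at fixed hyperparameters. We know of no earlier guarantee on the learned SNR that holds for every kernel and every class of learned inducing points. Noise collapse is a known failure of the FITC approximation (Bauer et al., 2016), whose objective is not a lower bound. Thm. 6 shows that valid lower bounds can share it.

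**Should a tighter bound have less bias?** Turner and Sahani (2011) showed in time-series models that it need not. Titsias (2025) and Bui et al. (2025) report that the tightened sparse bound reduces underfitting in experiments. Our example is consistent with those reports, and shows that the correction can overshoot without limit. It covers the exact log-determinant, so further tightening of the penalty cannot repair it.

**Which proof ideas come from elsewhere?** The tensor expansion of the RBF kernel is standard (Steinwart et al., 2006). Splitting a high-dimensional kernel into a linear part and a diagonal remainder follows El Karoui (2010). The resampling inequality in App. D is a one-sided form of the identity of Stein (1981). It reflects the known principle that data-driven selection adds degrees of freedom (Tibshirani, 2015; Tibshirani and Rosset, 2019).

## 7 CONCLUSION

The conjectured overfitting of sparse GPs depends on the bound. On data from the model, the expected classical bound cannot double the SNR, however flexible the inducing points are. Tightened bounds can make the SNR diverge with two inducing points.

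**Limitations.** (1) We do not know whether the factor 2 in Thm. 4 is optimal. The best constant lies between 1 and 2. (2) Thms. 3 and 4 concern the expected objective, so individual datasets can violate them. (3) Our examples are asymptotic, have input dimension $N$, and concern near-global optima. They do not show how often the collapse occurs in practice. (4) As in the theory of Harvey et al. (2026), the lengthscale is fixed.

## References

- Bauer, van der Wilk and Rasmussen (2016). Understanding probabilistic sparse Gaussian process approximations. *NeurIPS*.
- Bui, Ashman and Turner (2025). Tighter sparse variational Gaussian processes. arXiv:2502.04750.
- Bui and Titsias (2025). Sparse Gaussian processes: structured approximations and Power-EP revisited.
- Burt, Rasmussen and van der Wilk (2020). Convergence of sparse variational inference in Gaussian processes regression. *JMLR*.
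- El Karoui (2010). The spectrum of kernel random matrices. *Annals of Statistics*.
- Harvey, Pleiss and Hughes (2026). Occam's razor is only as sharp as your ELBO. arXiv:2604.25984.
- Lázaro-Gredilla and Figueiras-Vidal (2009). Inter-domain Gaussian processes for sparse inference using inducing features. *NeurIPS*.
- Odgers, Riegler, Swaroop and Fortuin (2026). Gaussian mean field variational inference can overestimate predictive variance. arXiv:2606.25745.
- Stein (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*.
- Steinwart, Hush and Scovel (2006). An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Transactions on Information Theory*.
- Tibshirani (2015). Degrees of freedom and model search. *Statistica Sinica*.
- Tibshirani and Rosset (2019). Excess optimism: how biased is the apparent error of an estimator tuned by SURE? *JASA*.
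- Titsias (2009). Variational learning of inducing variables in sparse Gaussian processes. *AISTATS*.
- Titsias (2025). New bounds for sparse variational Gaussian processes. *ICML*. arXiv:2502.08730.
- Turner and Sahani (2011). Two problems with variational expectation maximisation for time-series models. In *Bayesian Time Series Models*.

# Appendix

We use the ridge identity, valid for $\rho>0$:
$$y^\top(I+\rho WW^\top)^{-1}y=\min_w\ \|y-Ww\|^2+\|w\|^2/\rho.\tag{2}$$

## A PROOF OF THM. 1

**A bound on every Nyström matrix.** The RBF kernel has feature map
$$\phi(x)=e^{-\|x\|^2/2}\big(x^{\otimes p}/\sqrt{p!}\big)_{p\ge0}.$$
Let $\Pi$ be the orthogonal projector of $\mathbb R^N$ onto the span of the inducing points, so $\operatorname{tr}\Pi\le M$. Each $\phi(z_j)$ lies in the range of the projector $\bigoplus_p\Pi^{\otimes p}$. Therefore
$$Q\preceq uu^\top+\sum_{p\ge1}D_p\,\Pi^{\circ p}D_p,\qquad D_p=\operatorname{diag}\Big(\sqrt{e^{-t_i}t_i^p/p!}\Big),$$
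where $\circ$ denotes the entrywise product.

The $p=1$ term is at most $D_1^2=\operatorname{diag}(\beta_i)$. For $p\ge2$, the Schur product theorem gives $(I-\Pi)\circ\Pi^{\circ(p-1)}\succeq0$, so $\Pi^{\circ p}\preceq\operatorname{diag}(\Pi_{ii}^{p-1})\preceq\operatorname{diag}(\Pi_{ii})$. Since $\sum_{p\ge2}D_p^2\preceq I$,
$$Q\preceq uu^\top+\operatorname{diag}(\beta_i+\Pi_{ii}).\tag{3}$$

**Lower bound on $L$.** Let $\tilde\eta$ be $\eta$ centered within each shell, and set $\alpha_i=\tilde\eta_i/(1+\rho\beta_i)$. Then $\alpha^\top u=0$ and $\alpha^\top y=\alpha^\top\tilde\eta$. By (3),
$$y^\top(I+\rho Q)^{-1}y\ge2\alpha^\top y-\alpha^\top(I+\rho Q)\alpha\ge\sum_i\frac{\tilde\eta_i^2\,(1-\Pi_{ii}/\beta_i)}{1+\rho\beta_i}.$$
By Cauchy–Schwarz, $\sum_i\Pi_{ii}\tilde\eta_i^2\le(M\sum_i\tilde\eta_i^4)^{1/2}$, which has expectation $O(\sqrt{MN})=o(N)$. The law of large numbers on each shell now gives
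$$\tfrac1Ny^\top(I+\rho Q)^{-1}y\ge(1-o_P(1))\sum_g\frac{\pi_gc_g}{1+\rho\beta_g},$$
uniformly over all $\rho\ge0$ and all inducing points. For the evidence, repeat the argument with $\lambda_i$ in place of $\beta_i$ and no $\Pi$ term.

The evidence and tightened penalties are at least $\sum_i\log(1+\rho\lambda_i)$, because $K\succeq\operatorname{diag}(\lambda_i)$. For the classical penalty, let $P_0$ project onto $\ker Q$, which has codimension at most $M$. Then $\operatorname{tr}(K-Q)\ge\operatorname{tr}(P_0K)\ge\sum_i\lambda_i-M$. Thus, uniformly,
$$L(\rho,Q)\ge H(\rho)-o_P(1),\tag{4}$$
with an extra term $-\rho M/N$ for the classical bound.

**Upper bound on $\inf L$.** Fix $\rho>0$. Let $w_i=\rho\sqrt{\beta_i}\,\eta_i/(1+\rho\beta_i)$ and $v=w/\|w\|$. The inducing points $0$ and $\epsilon v$ give $Q=uu^\top+bb^\top$, where
$$b_i=u_i\,\frac{e^{\epsilon\sqrt{t_i}v_i}-1}{\sqrt{e^{\epsilon^2}-1}}\longrightarrow\sqrt{\beta_i}\,v_i\quad\text{as }\epsilon\to0.$$
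Add any $M-2$ further points, which can only increase $Q$. Using the coefficients $(\xi,\|w\|)$ in (2),
$$\limsup_{\epsilon\to0}\ y^\top(I+\rho Q)^{-1}y\le\frac{\xi^2}{\rho}+\sum_i\frac{\eta_i^2}{1+\rho\beta_i}.$$
For these points, $Q\succeq uu^\top$ gives $(K-Q)_{ii}\le\lambda_i$. Also, $\operatorname{tr}Q\le N$ gives $\log\det(I+\rho Q)\le M\log(1+\rho N/M)=o(N)$.

For the evidence, (2) gives the same bound on the quadratic form with $\lambda_i$ in place of $\beta_i$. Its penalty is at most $\sum_i\log(1+\rho\lambda_i)+\log(1+\rho N)$. In all cases,
$$\inf_QL(\rho,Q)\le H(\rho)+o_P(1).\tag{5}$$

**Convergence.** Each $H$ is continuous from $[0,\infty]$ to $(-\infty,\infty]$. So (4) and (5) give $H(\hat\rho)\le\min H+o_P(1)$, and compactness proves the claim. For the classical bound, linear growth of $H_{\rm cl}$ first gives $\hat\rho=O_P(1)$, so the extra term vanishes.

The penalty bounds above do not depend on $y$, and both bounds on the quadratic form also hold in expectation. Hence (4) and (5) hold for $\min_s\bar F(s,\rho)/N-1$, with $o(1)$ errors. This proves the last statement. ∎

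## B PROOF OF THM. 2

Let $G=\Phi^\top\Phi$, $\Lambda_\rho=G+I/\rho$ and $\mu_\rho=\Lambda_\rho^{-1}\Phi^\top y$. By (2), $y^\top(I+\rho Q)^{-1}y=E(\rho)+\Delta(\rho,V)$, where
$$E(\rho)=y^\top(I+\rho K)^{-1}y,\qquad\Delta(\rho,V)=\min_{w\in V}(w-\mu_\rho)^\top\Lambda_\rho(w-\mu_\rho).$$
Let $k_i\ge q_i$ be the eigenvalues of $K$ and $Q$ in decreasing order, and let $\psi(x)=x-\log(1+x)$. Twice the gap at $(\rho,V)$ is
$$N\log\Big(1+\frac{\Delta(\rho,V)}{E(\rho)}\Big)+\sum_i\big[\psi(\rho k_i)-\psi(\rho q_i)\big].\tag{6}$$
For $0<\rho'<\rho$, set $T=\Lambda_{\rho'}^{-1}\Lambda_\rho$ and $V'=TV$. We compare (6) at $(\rho',V')$ and $(\rho,V)$.

We have $T\mu_\rho=\mu_{\rho'}$ and $T\Lambda_{\rho'}T\preceq\Lambda_\rho$, so $\Delta(\rho',V')\le\Delta(\rho,V)$. Also $E(\rho')\ge E(\rho)$. Thus the first term does not increase.

Next, $T$ is a positive increasing function of $G$. By Chebyshev's sum inequality, the Rayleigh quotient of $G$ at $Tv$ is at least its value at $v$. The nonzero $q_i$ are the nonzero eigenvalues of $G$ compressed to $V$, so the Courant–Fischer theorem gives $q_i'\ge q_i$.

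Since $x\psi'(x)=x^2/(1+x)$ is increasing, each $\psi(\rho k_i)-\psi(\rho q_i)$ is nondecreasing in $\rho$. Since $q_{M+1}=0$, the second term falls by at least $\psi(\rho k_{M+1})-\psi(\rho'k_{M+1})>0$, uniformly in $V$. The gap is zero at $\rho=0$ and positive elsewhere, so it is strictly increasing on $[0,\infty)$.

Any $\rho$ above a maximizer of the evidence has no larger evidence and a strictly larger gap. It therefore cannot maximize the bound. ∎

## C STATIONARITY AND PROOF OF THM. 3

Rescale so that $s^\star=1$, and let $(s,\rho)$ be a local minimizer of $\bar F$. If $\rho=0$, then $s=\mathbb E\|y\|^2/N\ge1$, and the inequalities in Thms. 3 and 4 hold. So let $\rho>0$.

Choose a measurable minimizer $Q(y)\in\mathcal Q$ at $(s,\rho)$, and write
$$A=\rho K,\quad B=\rho Q(y),\quad P=(I+B)^{-1},\quad r=Py,\quad\kappa=\rho^\star/\rho.$$
Then $y\sim\mathcal N(0,I+\kappa A)$. Freezing the map $Q(\cdot)$ gives a smooth upper bound on $\bar F$ that touches it at $(s,\rho)$. Its derivatives must vanish there:
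$$Ns=\mathbb E\,y^\top r,\qquad U:=\mathbb E\,r^\top Br=s\,\mathbb E\big[\operatorname{tr}(PB)+\operatorname{tr}(A-B)\big].\tag{7}$$
Since $P\succeq(I+A)^{-1}$, we have $Ns\ge\operatorname{tr}[(I+A)^{-1}(I+\kappa A)]$. Hence
$$s\ge1\ \text{ if }\kappa\ge1,\qquad s>\kappa\ \text{ if }\kappa<1.\tag{8}$$

*Proof of Thm. 3.* Here $B$ is deterministic. Suppose $\kappa<1$. Put $\Gamma=PB$, $R=A-B\succeq0$ and $s_1=1-(1-\kappa)\operatorname{tr}(\Gamma)/N$. Because $P(I+\kappa B)=I-(1-\kappa)\Gamma$, the first equation in (7) gives $s\ge s_1$. Moreover,
$$\begin{aligned}U&=\operatorname{tr}\Gamma-(1-\kappa)\operatorname{tr}\Gamma^2+\kappa\operatorname{tr}(\Gamma PR)\\&\le s_1\operatorname{tr}\Gamma+\kappa\operatorname{tr}R\ \le\ s(\operatorname{tr}\Gamma+\operatorname{tr}R).\end{aligned}$$
We used $\operatorname{tr}\Gamma^2\ge(\operatorname{tr}\Gamma)^2/N$, $\Gamma P\preceq I$ and $s>\kappa$. By (7), equality holds throughout. This forces $R=0$ and $\Gamma\propto I$, so $K\propto I$, a contradiction. Thus $\kappa\ge1$, and (8) gives $s\ge1$. ∎

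## D PROOF OF THM. 4

**Existence.** If $K\in\mathcal Q$, then $\bar F$ is the expected evidence objective, which is minimized at the truth. Otherwise $\operatorname{tr}(K-Q)\ge t_0>0$ on $\mathcal Q$, and
$$\bar F\ge N\log s+\frac{\mathbb E\|y\|^2}{s(1+\rho\|K\|)}+\rho t_0.$$
So the continuous function $\bar F$ has compact sublevel sets.

Now use the notation of App. C. By (8), it suffices to rule out $\kappa\le\frac12$, so suppose $\kappa\le\frac12$. Work in an eigenbasis of $A$, with eigenvalues $a_i$. The $y_i$ are independent, with variances $v_i=1+\kappa a_i$. Define
$$J_i=\mathbb E[r_iy_i]/v_i,\qquad p_i=\mathbb E\,P_{ii}.$$
If $a_i=0$, then $Be_i=0$ and $J_i=p_i=1$. In that case we read $(1-J_i)^2/a_i$ as zero.

**Step 1: resampling.** Form $y'$ from $y$ by replacing $y_i$ with $\tau y_i+\sqrt{1-\tau^2}\,\zeta$, where $\zeta\sim\mathcal N(0,v_i)$ is independent. Since $y'$ has the same law as $y$,
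$$\mathbb E\,F(s,\rho,Q(y);y)=\mathbb E\min_QF(s,\rho,Q;y')\le\mathbb E\,F(s,\rho,Q(y);y').$$
The penalties on the two sides cancel, leaving
$$0\le-2(1-\tau)v_iJ_i+(1-\tau)^2\,\mathbb E[P_{ii}y_i^2]+(1-\tau^2)v_ip_i.$$
Divide by $1-\tau$ and let $\tau\uparrow1$ to get $J_i\le p_i$. Together with $P\succeq(I+A)^{-1}$, this gives
$$p_i\ge\max\{J_i,\ 1/(1+a_i)\}.\tag{9}$$

**Step 2: three bounds on $U$.** We claim
$$U\le\sum_iv_iJ_i(1-J_i),\qquad U\ge\sum_i\frac{v_i(1-J_i)^2}{a_i},\qquad U\ge s\sum_ia_ip_i.\tag{10}$$

- For the first, use $Br=y-r$ and the Cauchy–Schwarz bound $\mathbb E\,r_i^2\ge v_iJ_i^2$.
- For the second, $0\preceq B\preceq A$ gives $r^\top Br\ge2\alpha^\top(y-r)-\alpha^\top A\alpha$ for every $\alpha$. Take $\alpha_i=(1-J_i)y_i/a_i$, or zero if $a_i=0$, and take expectations.
- For the third, use (7) and $\operatorname{tr}(A-B)\ge\operatorname{tr}(P(A-B))$.

**Step 3: combining the bounds.** Set
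$$s_0=\min\{s,1\},\qquad\nu=\frac{1-s_0}{1-\kappa},\qquad\omega=(1-2\kappa)\nu.$$
By (8), $0\le\omega\le\nu<1$. Define
$$\Xi_i=v_i\Big[(2-\omega)J_i(1-J_i)-(1-\omega)\frac{(1-J_i)^2}{a_i}-\nu J_i\Big]-s_0(a_ip_i-\nu).$$
By (7), $\sum_iv_iJ_i=Ns$. So (10) gives
$$\sum_i\Xi_i\ge(2-\omega)U-(1-\omega)U-U-\nu N(s-s_0)=0,\tag{11}$$
because either $\nu=0$ or $s=s_0$.

**Step 4: a scalar inequality.** We show that $\Xi_i\le0$, strictly unless $a_i/(1+a_i)=\nu$. If $a_i=0$, then $\Xi_i=-(1-\kappa)\nu^2$ and the claim holds. Otherwise drop the index and put
$$\gamma=\frac a{1+a},\quad x=\gamma-\nu,\quad h=1-(1-\kappa)\gamma,\quad d=(1+a)J-1.$$
Direct substitution and (9) give
$$\begin{aligned}
vJ&=h(1+d),\\
vJ(1-J)&=h[\gamma+(2\gamma-1)d-(1-\gamma)d^2],\\
vJ(1-J)-v(1-J)^2/a&=h[d-(1-\gamma)d^2/\gamma],\\
ap&\ge\gamma(1+\max\{d,0\}).
\end{aligned}$$
Using $h-s_0=-(1-\kappa)x$ and $s_0\gamma=h\nu+x$, we obtain
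$$\Xi\le-(1-\kappa)x^2+b|d|-qd^2,$$
where
$$q=h(1-\gamma)\Big(1+\frac{1-\omega}\gamma\Big)>h(1-\gamma),\qquad b=\begin{cases}(2h-1)x-h\omega,&d\ge0,\\-2h(x+\kappa\nu),&d<0.\end{cases}$$
It suffices to show that either $b\le0$ or $b^2<4(1-\kappa)qx^2$. Note that $x\le0$ implies $|x|\le\nu(1-\gamma)\le\nu h$.

*Case $d\ge0$ and $x\le0$.* Since $h\ge\kappa$, we have $b\le(1-2\kappa)|x|-h\omega\le0$.

*Case $d\ge0$, $x>0$ and $b>0$.* Here $h>\frac12$. Since $\kappa\le\frac12$, we have $b\le(2h-1)x\le(1-\gamma)x$. Also $4(1-\kappa)q>1-\gamma\ge(1-\gamma)^2$, as required.

*Case $d<0$ and $b>0$.* Here $x<0$ and $|x|>\kappa\nu$. Let $z=\kappa/(1-\gamma)$, so that $z\le\kappa\nu/|x|<1$. Then
$$b\le2h|x|(1-z),\qquad h=(1-\kappa)(1-\gamma)+\kappa\le(1-\kappa)(1-\gamma)(1+2z).$$
Since $(1+2z)(1-z)^2\le1$ on $[0,1]$,
$$b^2\le4(1-\kappa)h(1-\gamma)x^2<4(1-\kappa)qx^2.$$

This proves the scalar inequality. With (11), it forces $a_i/(1+a_i)=\nu$ for every $i$. Then $K\propto I$, a contradiction. ∎

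## E PROOF OF THM. 7

Take $s^\star=1$, $\pi_1=\delta$ and $\pi_2=1-\delta$. Since $\lambda_1/\beta_1=(e^{t_1}-1)/t_1$, we can fix $t_1$ with $\delta\lambda_1/\beta_1>1+\delta$. Set $\rho^\star=\delta/\lambda_2$, so that $c_1=1+\delta\lambda_1/\lambda_2$ and $c_2=1+\delta$. We will take $t_2$ small.

Let $w_g\propto\pi_gc_g/\beta_g$ sum to one. As $t_2\to0$,
$$\frac{\beta_2}{\lambda_2}\to1,\qquad\frac{c_1/\beta_1}{c_2/\beta_2}\to\frac{\delta\lambda_1}{(1+\delta)\beta_1}>1.$$
Hence $\pi_2\beta_2/\lambda_2-w_2\ge m$ for some $m>0$ and all small $t_2$.

First let $1\le\rho<\infty$ and $z=1/\rho$. Jensen's inequality and $\log(1+\theta x)\ge\theta\log(1+x)$ for $\theta\in[0,1]$ give
$$\begin{aligned}H_{\rm tight}(\rho)-H_{\rm tight}(\infty)&=\log\sum_g\frac{w_g}{1+z/\beta_g}+\sum_g\pi_g\log(1+z/\lambda_g)\\&\ge m\log(1+z/\beta_2)-z/\beta_1\\&\ge z\,[m\log(1+1/\beta_2)-1/\beta_1].\end{aligned}$$
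This is positive for small $t_2$. For $\rho\le1$,
$$H_{\rm tight}(\rho)\ge\log(\pi_1c_1/2)=\log(1/t_2)+O(1),$$
whereas $H_{\rm tight}(\infty)=\delta\log(1/t_2)+O(1)$.

So for a small fixed $t_2$, the only minimizer is $\infty$. As in Thm. 6, $\|r\|^2/N\to0$. Since $\hat f-f=\varepsilon-r$, the error tends to 1.

Under the evidence, the AM–GM argument of Thm. 6 gives $\hat\rho\to\rho^\star$. Replacing $\hat\rho$ by $\rho^\star$ changes $\hat f$ by at most $|\log(\hat\rho/\rho^\star)|\,\|y\|=o_P(\sqrt N)$ in norm. At $\rho^\star$, the vector $\hat f-f$ is centered Gaussian with covariance $\rho^\star K(I+\rho^\star K)^{-1}\preceq I$. Since $K$ differs from $\operatorname{diag}(\lambda_i)$ by rank one, the error converges to
$$\sum_g\pi_g\frac{\rho^\star\lambda_g}{1+\rho^\star\lambda_g}\le2\delta.\qquad∎$$

## F PROOF OF THM. 8

For small rational $\epsilon$, take $\xi=0$ and
$$t=(t_1,\epsilon,\epsilon^2),\qquad\pi=\Big(\epsilon^2,\tfrac{1-\epsilon^2}2,\tfrac{1-\epsilon^2}2\Big),\qquad c=(\beta_1/\epsilon^3,1,1).$$
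The targets are unit noise, apart from rare large values on the first shell. Put $\rho=x/\epsilon$ and $\theta=\beta_1/\lambda_1$. As $\epsilon\to0$, locally uniformly in $x\in(0,\infty)$,
$$\begin{aligned}H_{\rm cl}&\to h_{\rm cl}(x)=\log\Big(\frac12+\frac1{2(1+x)}+\frac1x\Big)+\frac x2,\\H_{\rm ev}&\to h_{\rm ev}(x)=\log\Big(\frac12+\frac1{2(1+x)}+\frac\theta x\Big)+\frac12\log(1+x).\end{aligned}$$
Minimizers cannot escape to $x=0$ or $x=\infty$, because
$$H_{\rm cl}\ge H_{\rm ev}\ge\max\Big\{\log\frac{\beta_1}{\epsilon+x},\ \log\pi_3+\pi_2\log\frac{1+\rho\lambda_2}{1+\rho\lambda_3}\Big\}.$$
They therefore accumulate at minimizers of $h_{\rm cl}$ and $h_{\rm ev}$.

The minimizers of $h_{\rm cl}$ form a compact subset of $(0,\infty)$ that does not depend on $t_1$. As $t_1\to\infty$, we have $\theta\to0$ and $h_{\rm ev}(\sqrt\theta)\to0$. Also,
$$h_{\rm ev}(x)\ge\log\frac{2+x}{2\sqrt{1+x}},$$
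and the right side increases strictly from zero. So the minimizers of $h_{\rm ev}$, which are positive, tend to zero. Choose $t_1$ large, then $\epsilon$ small, and apply Thm. 1. ∎
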